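# Limits of Universality in Modularity-Based Community Detection: Three Critical Community Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a stochastic block model with two communities of comparable size, modularity-based detection has a phase transition at the inter-community edge probability $p^*=\sqrt{p_1p_2}$, whatever the ratio of the sizes. We determine how small one community can be, in a graph of $n$ nodes, before this universality is lost. The answer depends on how modularity is optimized. The critical size for exact recovery has order $n^{1/2}$ for K-means clustering of the leading eigenvector, $n^{2/3}(\log n)^{1/3}$ for the signs of the same eigenvector, and $n^{3/4}$ for exact modularity maximization. All three transitions are sharp, and we identify their constants. Between the last two sizes the spectral relaxation returns the true communities, while the problem it relaxes has a macroscopically wrong solution. There is one exception to the first exponent. If the variance of an inter-community edge exceeds that of an edge of the large community by a factor greater than $2\pi/(\pi-2)$, K-means retains the threshold $p^*$ for a community that grows arbitrarily slowly. Adding inter-community edges can therefore turn failure into exact recovery.

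## I. Introduction

A standard way to divide a network into communities is to seek a partition of high modularity [1]. Newman's spectral method [2] relaxes this search to an eigenvector problem and rounds the solution, by signs or by K-means. For two communities with internal edge probabilities $p_1,p_2$ and external edge probability $p$, Chen and Hero [3] located its phase transition at $p^*=\sqrt{p_1p_2}$. They called the threshold universal because it does not involve the ratio of the community sizes, which they assumed to have a positive limit. This paper asks how far universality extends when the ratio tends to zero. The two roundings and the exact maximizer, which agree for comparable sizes and $p<p^*$, turn out to break down at three different scales.

Let $A$ be the adjacency matrix of a graph with $n$ nodes and $m$ edges, and let $d=A\mathbf 1$. For a node set $S$ put
$$B=A-\frac{dd^T}{2m},\qquad f(S)=\mathbf 1_S^TB\mathbf 1_S. \tag{1}$$
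The bipartition $\{S,S^c\}$ has modularity $f(S)/m$. Let $\lambda$ be the largest eigenvalue of $B$ and $y$ a corresponding unit eigenvector. *K-means* returns a bipartition minimizing the within-cluster sum of squares of the entries of $y$. The *sign rule* returns $S=\{i:y_i>0\}$. *Maximization* returns a maximizer of $f$.

The graph has communities $V_1,V_2$ of sizes $n_1,n_2$. Edges are independent, with probability $p_i$ inside $V_i$ and $p$ between the communities. We fix $p_1,p_2,p\in(0,1)$ with $p\ne p^*$, and let $n_1\to\infty$ with $n_1/n\to0$. Write
$$\Delta=p_1-\frac{p^2}{p_2},\qquad \sigma^2=p_2(1-p_2),\qquad s=p(1-p),\qquad r=\frac{s}{\sigma^2}, \tag{2}$$
so that $\Delta>0$ exactly when $p<p^*$. A method *succeeds* if it returns $\{V_1,V_2\}$ with probability tending to one, and *fails* if this probability tends to zero.

Our main result is the following. **For $p>p^*$ all three methods fail. For $p<p^*$ each method succeeds if its inequality below holds, and fails if the reverse strict inequality holds:**
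$$\text{K-means:}\qquad \theta:=\lim\frac{\Delta n_1}{\sigma\sqrt n}>\theta_c:=\frac{2\pi-(\pi-2)r}{\sqrt{\pi(\pi+2r)}}, \tag{3}$$
$$\text{Sign rule:}\qquad \lim\frac{\Delta^2n_1^3}{n^2\log n}>2s, \tag{4}$$
$$\text{Maximization:}\qquad \lim\frac{\Delta n_1^2}{n^{3/2}}>\sigma\Lambda. \tag{5}$$
The limits are assumed to exist in $[0,\infty]$. The absolute constant $\Lambda$ is given by a spin glass ground state. With independent standard Gaussians $g_{ij}$,
$$\Lambda=\sup_{0<\alpha<1}\frac{U(\alpha)}{\alpha(2-\alpha)},\qquad U(\alpha)=\lim_{N\to\infty}\frac{\sqrt2}{N^{3/2}}\,\mathbb E\max_{|T|=\lfloor\alpha N\rfloor}\sum_{i,j\le N}g_{ij}\,(1_{i\in T}-\alpha)(1_{j\in T}-\alpha). \tag{6}$$
We prove that this limit exists, and give bounds that evaluate to $0.50<\Lambda<0.65$.

Consistency of modularity maximization for fixed community proportions was established in [4,5]. For equal sizes, the accuracy of the sign rule was computed in [6]. Exact recovery by the signs of an adjacency eigenvector was proved in [7], from which we take the idea of comparing an eigenvector entrywise with its first-order approximation. Sufficient conditions for K-means on adjacency eigenvectors, allowing unequal sizes, appear in [8]. Recent work treats minority communities of fixed proportion with the Bethe Hessian [9], small communities with a purpose-built algorithm [10], and the modularity landscape for equal blocks [11].

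When $p=p_2$, the scale $\sqrt n$ is familiar from the planted clique problem [12], where the eigenvalue transition of $B$ was found in [13]. Our outlier computation follows the resolvent method of [14]. The mechanism behind the exceptional case $\theta_c<0$ is related to the hub eigenvalues of [15].

The resolution limit [16] shows that modularity can merge small communities, and [17] gives deterministic graphs on which it prefers balanced partitions to natural ones. Random fluctuations are known to create modularity [18,19], and extremal cuts of random graphs are governed by spin glass ground states [20,21]. Condition (5) comes from balancing this effect against the planted signal.

In contrast to these works, we give matching success and failure conditions over the whole range $1\ll n_1\ll n$. To our knowledge the thresholds (3)–(5), and the polynomial gaps between them, are new. They are limits of the methods and not of the detection problem: if $p\neq p_2$, the degrees alone separate the communities.

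## II. Phase Transition Analysis

The symbols $O(\cdot)$ and $o(\cdot)$ are understood in probability, and "w.h.p." means with probability tending to one. Positive constants $c,C$ may depend on fixed parameters. Unlabelled norms are Euclidean or operator norms. By passing to subsequences we may assume that $n_1/\sqrt n$ converges in $[0,\infty]$.

Let $\bar A$ equal $p_1,p_2,p$ on the respective blocks, diagonal included, and write
$$W=A-\bar A=\begin{bmatrix}W_1&X^T\\X&W_2\end{bmatrix}. \tag{7}$$
The entries above the diagonal are independent, centered and bounded by $1$. The diagonal is deterministic and bounded by $1$. We use the following standard facts [22,23].

- W.h.p. $\|W\|\le C\sqrt n$ and $\|W_1\|\le C\sqrt{n_1}$. Also $\|W_2\|=(2+o(1))\sigma\sqrt n$.
- The eigenvalue distribution of $W_2/(\sigma\sqrt n)$ converges in probability to the semicircle law on $[-2,2]$. So does its spectral measure at any given coordinate vector.

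Hoeffding's inequality, with a union bound over supports and over a $1/4$-net for each support, shows that for fixed $\delta\in(0,1)$, w.h.p.
$$|x^TWx|\le\eta(\delta)\sqrt n\,\|x\|^2\quad\text{for all $x$ with at most $\delta n$ nonzero entries}, \tag{8}$$
where $\eta(\delta)=C\sqrt{\delta\log(3/\delta)}$.

Since $B\mathbf 1=0$, the form $x^TBx$ depends only on $x$ modulo $\mathbf 1$. We choose the *representative* satisfying $\mathbf 1^T\bar Ax=0$. Let $e=\mathbf 1_{n_1}/\sqrt{n_1}$, let $\rho=(n_1p_1+n_2p)/(n_1p+n_2p_2)\to p/p_2$, and let $\beta=\rho\sqrt{n_1}/n_2$. The representatives are the vectors
$$x=(w,\;q-\beta a\mathbf 1),\qquad w\in\mathbb R^{n_1},\quad q\in\mathbb R^{n_2},\quad q\perp\mathbf 1,\quad a=e^Tw. \tag{9}$$
Let $\Pi$ and $H$ be the orthogonal projections onto $\mathbf 1^\perp$ in $\mathbb R^n$ and $\mathbb R^{n_2}$, and put $M=HW_2H$. Direct substitution gives
$$\|\Pi x\|^2=\|w\|^2+\|q\|^2+\gamma a^2,\qquad x^TBx=\mu a^2+x^TWx-\frac{(\mathbf 1^TWx)^2}{2m}, \tag{10}$$
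with $\gamma=O(n_1/n)$ and $\mu=n_1(p_1-2p\rho+p_2\rho^2)=(\Delta+o(1))n_1$. Also $\|x\|=(1+o(1))\|\Pi x\|$. Since $2m\sim p_2n^2$, the last term of (10) is a quadratic form of norm $O(1)$.

It follows that $\lambda=O(\sqrt n+n_1)$. Taking $w=0$ and using interlacing gives $\lambda\ge\lambda_{\max}(M)-O(1)\ge(2-o(1))\sigma\sqrt n$. In particular $y\perp\mathbf 1$, so $y=\Pi x$ for a unique pair $(w,q)$. The two blocks of $y$ are
$$y_1=w-(1-\rho)\frac{a\sqrt{n_1}}{n}\mathbf 1,\qquad y_2=q-(1+o(1))\frac{a\sqrt{n_1}}{n}\mathbf 1. \tag{11}$$

For a general pair $(w,q)$, consider $\Psi_z=z\|\Pi x\|^2-x^TBx$. By (10),
$$\Psi_z=z\|w\|^2+q^T(z-M)q-\mu_za^2-w^TW_1w-2q^TXw+2\beta a(\mathbf 1^TXw+\mathbf 1^TW_2q)+\frac{(\mathbf 1^TWx)^2}{2m}. \tag{12}$$
Here $\mu_z=\mu-z\gamma+\beta^2\mathbf 1^TW_2\mathbf 1$, which is $(\Delta+o(1))n_1$ for $z=O(\sqrt n+n_1)$. For bounded $w,q$ we have $\beta(\mathbf 1^TXw+\mathbf 1^TW_2q)=O(\sqrt{n_1})$.

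The form $\Psi_z$ is nonnegative for $z\ge\lambda$, and $\Psi_\lambda$ vanishes at the pair belonging to $y$. Differentiating there yields
$$(\lambda-M)q=H(Xw-\beta aW_2\mathbf 1)+\zeta_2, \tag{13}$$
$$\lambda w=(\Delta a+o(1))n_1e+W_1w+X^Tq-\beta aX^T\mathbf 1+\zeta_1, \tag{14}$$
with $\|\zeta_1\|,\|\zeta_2\|=O(1)$.

We next eliminate $q$. Fix $\epsilon>0$ and let $z_\epsilon=(2+\epsilon)\sigma\sqrt n$. For $z\ge z_\epsilon$ define
$$G=H(z-M)^{-1}H,\quad h=GW_2\mathbf 1,\quad F(z)=z-s\operatorname{tr}G,\quad E=W_1+X^TGX-s(\operatorname{tr}G)I. \tag{15}$$
Then $\|G\|=O(1/z)$ and $F$ is increasing. Uniformly in $z\ge z_\epsilon$,
$$\begin{gathered}\|E\|=O(\sqrt{n_1}),\qquad \|Ee\|_\infty=O(\log n_1),\\ \|X^TG^2X-s(\operatorname{tr}G^2)I\|=o(1),\qquad \|X^T(\mathbf 1+h)\|=O(\sqrt{nn_1}),\end{gathered} \tag{16}$$
$$\max_b\|(zG-H)Xb\|_\infty+\|h\|_\infty=O\big(\sqrt{n\log n}/z\big), \tag{17}$$
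where $b$ ranges over $e$ and the coordinate vectors of $\mathbb R^{n_1}$. Appendix A proves (16) and (17). With $g(t)=(t-\sqrt{t^2-4})/2$, the semicircle law gives, uniformly in $t\ge2+\epsilon$ and at $z=t\sigma\sqrt n$,
$$F(z)=\sigma\sqrt n\,\big(t-rg(t)+o(1)\big),\qquad s\operatorname{tr}G^2=\frac{rg(t)^2}{1-g(t)^2}+o(1). \tag{18}$$

When $\lambda\ge z_\epsilon$, equations (13), (14) and (16) give, with all functions evaluated at $\lambda$,
$$q=GXw-\beta ah+G\zeta_2, \tag{19}$$
$$F(\lambda)w=(\Delta a+o(1))n_1e+Ew+\zeta,\qquad\|\zeta\|=o(\sqrt{n_1}). \tag{20}$$
Indeed, $\zeta=\zeta_1+X^TG\zeta_2-\beta aX^T(\mathbf 1+h)$ has norm $O(1+n_1/\sqrt n)$.

To locate $\lambda$, take $z=\max(\lambda,z_\epsilon)$ and evaluate $\Psi_z\ge0$ at $(w',GXw')$, where $w'$ is a unit vector. The value is $F(z)-\mu_z(e^Tw')^2+O(\sqrt{n_1})$. Choosing $w'=e$ or $w'\perp e$ gives
$$F\big(\max(\lambda,z_\epsilon)\big)\ge\big(\max(\Delta,0)-o(1)\big)n_1. \tag{21}$$
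We now distinguish two regimes:
$$\text{Aligned: } p<p^*\text{ and }\theta>2-r.\qquad\text{Unaligned: all other cases.} \tag{22}$$

In the aligned regime, choose $\epsilon$ with $2+\epsilon-rg(2+\epsilon)<\theta$. Then (18) and (21) force $\lambda>z_\epsilon$ and $F(\lambda)\ge(\Delta-o(1))n_1$. In particular $\lambda\ge c(\sqrt n+n_1)$. By (19), $\|q\|\le C\|w\|+o(1)$, so $\|w\|$ is bounded away from zero.

Projecting (20) orthogonally to $e$ gives $\|w-ae\|=O(n_1^{-1/2})$. Hence $|a|$ is bounded away from zero, and we orient $y$ so that $a>0$. The component of (20) along $e$ now gives $F(\lambda)=(\Delta+o(1))n_1$.

Let $g_*\in[0,1)$ solve $1/g_*-(r-1)g_*=\theta$, with $g_*=0$ if $\theta=\infty$. The left side decreases from $\infty$ to $2-r$ on $(0,1)$, so $g_*$ is unique. Since $t=g(t)+1/g(t)$, (18) shows that $g(\lambda/\sigma\sqrt n)\to g_*$. By (16), (18) and (19), $\|q\|^2=a^2rg_*^2/(1-g_*^2)+o(1)$. The normalization $\|y\|=1$ then yields
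$$a^2\to\omega:=\frac{1-g_*^2}{1+(r-1)g_*^2}. \tag{23}$$
The projection of (20) also gives
$$F(\lambda)\|w-ae\|_\infty\le2\big(a\|Ee\|_\infty+\|E\|\|w-ae\|+\|\zeta\|\big)=o(\sqrt{n_1}).$$
Together with (11), this shows that
$$y_i=(1+o(1))\sqrt{\omega/n_1}\quad\text{uniformly in }i\in V_1. \tag{24}$$

On the large community, put $\xi=Xe$. Its entries are independent, centered and of variance $s$, and $\|\xi\|_\infty=O(\sqrt{\log n})$. We have
$$\|q-aG\xi\|=o(\sqrt n/\lambda),\qquad\|\lambda q-a\xi\|_\infty=O\Big(1+\sqrt{\log n}\,\big(\sqrt n/\lambda+\sqrt{n_1/n}\big)\Big), \tag{25}$$
$$\frac1{n_2}\sum_{j\in V_2}\delta_{\sqrt n\,y_j}\to N(0,1-\omega)\quad\text{weakly and in second moment}. \tag{26}$$
Both are proved in Appendix B. In particular $\|y_2\|_\infty=O(\sqrt{\log n}/\lambda+\sqrt{n_1}/n)=o(n_1^{-1/2})$.

In the unaligned regime, Appendix C shows that
$$a=o(1)\qquad\text{and}\qquad\|y\|_1\ge c\sqrt n\ \text{ w.h.p.} \tag{27}$$

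**K-means.** Because $y\perp\mathbf 1$, the K-means cost of $\{S,S^c\}$ is $1-\Gamma(S)$, where
$$\Gamma(S)=\frac{n\,(\mathbf 1_S^Ty)^2}{|S|\,(n-|S|)}. \tag{28}$$
By (11), $\Gamma(V_1)=(1+o(1))a^2$. The sign partition has $\Gamma\ge\|y\|_1^2/n$. Thus (27) implies failure in the unaligned regime.

In the aligned regime $\Gamma(V_1)\to\omega$, while by (26) the sign partition has $\Gamma\ge\frac2\pi(1-\omega)-o(1)$. So K-means fails if $\omega<\frac2\pi(1-\omega)$. Appendix D shows that it succeeds if
$$\omega>\tfrac2\pi(1-\omega). \tag{29}$$
By (23), condition (29) is equivalent to $g_*^2<\pi/(\pi+2r)$, and hence to $\theta>\theta_c$. Since $\theta_c>2-r$, this proves (3).

Note that $\theta_c<0$ when $r>2\pi/(\pi-2)$. Then K-means succeeds for $p<p^*$ however slowly $n_1$ grows.

**Sign rule.** Exact recovery by signs implies $\|y\|_1=2\|y_1\|_1\le2\sqrt{n_1}$. This is ruled out by (27) in the unaligned regime, and by (26) in the aligned regime with $\theta<\infty$, where $\omega<1$.

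If $\theta=\infty$, then $a\to1$ and $\lambda\sim\Delta n_1$. By (24), all entries of $y_1$ are positive. By (11) and (25), uniformly in $j\in V_2$,
$$\lambda y_j=\xi_j-(1+o(1))\frac{\Delta n_1^{3/2}}{n}+o(\sqrt{\log n}). \tag{30}$$
Each $\xi_j$ is a normalized sum of $n_1\gg\sqrt n$ bounded i.i.d. variables. Cramér's theorem [24] states that its tail at $u\sqrt s$ is asymptotic to the standard Gaussian tail at $u$, for $u=o(n_1^{1/6})$. By independence, $\max_j\xi_j=(1+o(1))\sqrt{2s\log n}$. Comparing the terms of (30) proves (4).

When $\theta=\infty$, the first bound in (25) also gives $\|\lambda q-\xi\|=o(\sqrt n)$. So if $\Delta^2n_1^3/(sn^2)\to\tau\in[0,\infty]$, the central limit theorem yields
$$\text{fraction of nodes misclassified by the sign rule}\to\Phi(-\sqrt\tau), \tag{31}$$
where $\Phi$ is the standard normal distribution function.

**Maximization.** For a node set $S$, let $\alpha_i=|S\cap V_i|/n_i$ and $T=S\cap V_2$. The representative $x$ of $\mathbf 1_S$ has
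$$q=H\mathbf 1_T,\qquad a=\frac{\sqrt{n_1}\,(\alpha_1-\alpha_2)}{1+\rho n_1/n_2},\qquad\|x-(0,q)\|=O(\sqrt{n_1}).$$
Put $\nu=\mu n_1/(1+\rho n_1/n_2)^2=(\Delta+o(1))n_1^2$. By (10), uniformly in $S$,
$$f(S)=\nu(\alpha_1-\alpha_2)^2+\mathbf 1_T^TM\mathbf 1_T+o(n^{3/2}). \tag{32}$$
Appendix E shows that $U$ is continuous, $U(0)=U(1)=0$, $U(1/2)>0$, and uniformly in $j$,
$$\max_{|T|=j}\mathbf 1_T^TM\mathbf 1_T=\sigma n^{3/2}\big(U(j/n_2)+o(1)\big). \tag{33}$$

The error in (32) is too large to compare $V_1$ with nearby sets. Let $D_S=1-\alpha_1+\alpha_2$, which vanishes only for $S=V_1$. Appendix F shows that if $\nu\ge cn^{3/2}$, there is $\delta>0$ such that w.h.p.
$$f(S)\le f(V_1)-\nu D_S\quad\text{for all $S$ with }D_S<\delta. \tag{34}$$

Suppose (5) holds. As $f(S)=f(S^c)$, we may assume $\alpha_1\ge\alpha_2$. If $D_S\ge\delta$, then $1-(\alpha_1-\alpha_2)^2\ge\max\{\delta,\alpha_2(2-\alpha_2)\}$. Hence (6), (32) and (33) give
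$$f(S)-f(V_1)\le-(\nu-\sigma\Lambda n^{3/2})\,\delta+o(n^{3/2})<0 .$$
With (34), this proves success.

Suppose instead that $p<p^*$ and (5) is reversed. For some $\alpha$, the best set $V_1\cup T$ with $|T|=\lfloor\alpha n_2\rfloor$ beats $V_1$ by $cn^{3/2}$. Every set satisfies $f(S)\le f(V_1)+(\sigma U(\alpha_2)+o(1))n^{3/2}$, so no set with $\alpha_2$ close to $0$ or $1$ is a maximizer.

If $p>p^*$, then $\nu<0$ and every set satisfies $f(S)\le(\sigma U(\alpha_2)+o(1))n^{3/2}$. The best set that halves both communities attains $(\sigma U(1/2)+o(1))n^{3/2}$, so the same conclusion holds.

This proves (5), and shows that the transition is discontinuous. Above the critical size no node is misplaced. Below it, every maximizer cuts $V_2$ into two parts of size at least $cn$.

The exponent $3/4$ persists when modularity is maximized over partitions with any number of parts. Failure carries over at once, and Appendix F shows success when $\Delta n_1^2/n^{3/2}$ exceeds a sufficiently large constant.

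## III. Performance Evaluation

### A. Numerical Values of the Critical Sizes

The table evaluates (3)–(5) for $p_1=0.9$ and $p_2=0.01$, where $p^*\approx0.095$. The entries are asymptotic critical values of $n_1$ computed from the formulas, not from simulations. The ranges in the last column reflect the bounds on $\Lambda$.

| $p$ | $r$ | K-means | Sign rule | Maximization |
|---|---|---|---|---|
| 0.01 | 1 | $0.143\,n^{1/2}$ | $0.292\,(n^2\log n)^{1/3}$ | $(0.23\text{–}0.27)\,n^{3/4}$ |
| 0.03 | 2.94 | $0.068\,n^{1/2}$ | $0.446\,(n^2\log n)^{1/3}$ | $(0.24\text{–}0.29)\,n^{3/4}$ |
| 0.07 | 6.58 | any $n_1\to\infty$ | $0.918\,(n^2\log n)^{1/3}$ | $(0.35\text{–}0.40)\,n^{3/4}$ |

For these parameters and $n_1=o(\sqrt n)$, K-means fails for $p\le0.057$, succeeds for $0.058\le p\le0.094$, and fails again for $p\ge0.095$. When $r>2$, the external edges of $V_1$ push $n_1$ eigenvalues out of the bulk. The sign of $\Delta$ then decides whether the leading one has an eigenvector that is nearly constant on $V_1$.

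When $p=p_2$, an outlier appears at $\theta=1$, but K-means needs $\theta>\sqrt{1+2/\pi}\approx1.28$. In between, the eigenvector separates the communities perfectly, and K-means chooses a different cut.

### B. Empirical Estimator of the Phase Transition Threshold

In [3] the reliability of a detected bipartition is assessed by testing whether $\hat p<\sqrt{\hat p_1\hat p_2}$. Let its parts $S_1,S_2$ have sizes $\hat n_1,\hat n_2$, and take $\hat p_i=\mathbf 1_{S_i}^TA\mathbf 1_{S_i}/\hat n_i^2$ and $\hat p=\mathbf 1_{S_1}^TA\mathbf 1_{S_2}/(\hat n_1\hat n_2)$. Expanding (1) gives
$$f(S_1)=\frac{\hat n_1^2\hat n_2^2}{2m}\,(\hat p_1\hat p_2-\hat p^2). \tag{35}$$
The test therefore asks whether the modularity is positive. By (32) and (33), the maximizer passes it w.h.p. in every regime, so the test cannot reveal the failure below the size (5).

## IV. Conclusion

The threshold $p^*=\sqrt{p_1p_2}$ governs exact recovery down to a critical community size that depends on the method. K-means reaches the smallest communities, the sign rule comes next, and exact maximization is last. For $n^{2/3}(\log n)^{1/3}\ll n_1\ll n^{3/4}$ and $p<p^*$, both roundings are exactly right, and every modularity maximizer misplaces a positive fraction of the nodes. We have not treated $p=p^*$, equality in (3)–(5), or edge probabilities that vanish with $n$.

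## Appendix A: Proof of (16) and (17)

Condition on $W_2$, and assume $\|W_2\|\le L:=(2+\epsilon/2)\sigma\sqrt n$, which holds w.h.p. With $K_\ell=H(M/L)^\ell$ we have $\|K_\ell\|\le1$ and
$$zG=\sum_{\ell\ge0}(L/z)^\ell K_\ell,\qquad z^2G^2=\sum_{\ell\ge0}(\ell+1)(L/z)^\ell K_\ell .$$
The coefficients are dominated by a fixed summable sequence for $z\ge z_\epsilon$. By Markov's inequality, bounds uniform in $z$ therefore follow from expectation bounds for a single symmetric matrix $K$ with $\|K\|\le1$.

Let $Y=X^TKX-s(\operatorname{tr}K)I$. For a unit vector $b$, the entries of $Xb$ are independent and centered, with variance $s$ and bounded sub-Gaussian norm. The Hanson–Wright inequality [25] gives
$$\Pr(|b^TYb|>u)\le2\exp\big(-c\min(u^2/n,\,u)\big).$$
A $1/4$-net of size $9^{n_1}$ yields $\mathbb E\|Y\|=O(\sqrt{nn_1})$. Polarization and a union bound over $n_1$ coordinates yield $\mathbb E\|Ye\|_\infty=O(\sqrt n\log n_1)$. Divide by $z$ or $z^2$. Together with $\|W_1\|=O(\sqrt{n_1})$ and Hoeffding's bound $\|W_1e\|_\infty=O(\sqrt{\log n_1})$, this proves the first three estimates in (16).

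For the fourth, write $h=\sum_\ell(L/z)^{\ell+1}K_\ell W_2\mathbf 1/L$. Each vector $v=K_\ell W_2\mathbf 1/L$, and also $v=\mathbf 1$, has norm at most $\sqrt n$ and satisfies $\mathbb E\|X^Tv\|\le\sqrt{n_1}\|v\|$.

Hoeffding's inequality gives $\mathbb E\max_b\|KXb\|_\infty=O(\sqrt{\log n})$ for the $n_1+1$ vectors $b$ in (17). The series for $zG-H$ starts at $\ell=1$, which proves the first part of (17).

For the second part we remove the conditioning. Let $R=(z-W_2)^{-1}$. Then $G=R-R\mathbf 1\mathbf 1^TR/(\mathbf 1^TR\mathbf 1)$. Since $G\mathbf 1=0$,
$$h=G(W_2-z)\mathbf 1=\frac{zR\mathbf 1-\kappa\mathbf 1}{\kappa},\qquad\kappa=\frac{z\,\mathbf 1^TR\mathbf 1}{n_2}.$$
Here $\kappa\ge1/2$ and $\kappa=1+O(\sqrt n/z)$. It remains to bound $zR\mathbf 1-\mathbf 1=\sum_{\ell\ge1}W_2^\ell\mathbf 1/z^\ell$.

Let $W^{(j)}$ be $W_2$ with row and column $j$ removed, and let $v_j$ be the removed column without its diagonal entry. Splitting each walk from $j$ at its last visit to $j$ gives
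$$|(W_2^\ell\mathbf 1)_j|\le\|W_2\|^\ell+\sum_{t=0}^{\ell-1}\|W_2\|^{\ell-1-t}\,\big|v_j^T(W^{(j)})^t\mathbf 1\big|.$$
The vector $v_j$ is independent of $W^{(j)}$. By Hoeffding's inequality and a union bound, w.h.p. the last factor is at most $C\sqrt{(t+1)n\log n}\,\|W_2\|^t$ for all $j$ and $t$. Thus $\|W_2^\ell\mathbf 1\|_\infty\le C\ell^{3/2}\sqrt{n\log n}\,L^{\ell-1}$. Summing over $\ell$ completes the proof.

## Appendix B: Proof of (25) and (26)

By (19),
$$q-aG\xi=GX(w-ae)-\beta ah+G\zeta_2 .$$
The three terms have norms $O(\sqrt{n/n_1}/\lambda)$, $O(\sqrt{n_1}/\lambda)$ and $O(1/\lambda)$. This proves the first bound in (25).

For the second, multiply by $\lambda$. We have $\|w-ae\|_1=O(1)$, and $X$ has bounded entries. Writing $\lambda G=H+(\lambda G-H)$ and using (17), the first term has entries $O(1+\sqrt{n\log n}/\lambda)$. By (17), the second has entries $O(\sqrt{n_1\log n/n})$. The third has norm $O(1)$. Finally, $\lambda G\xi-\xi=(\lambda G-H)\xi+(H\xi-\xi)$ has entries $O(\sqrt{n\log n}/\lambda+n^{-1/2})$.

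If $\theta=\infty$, then $\|y_2\|\to0$ and (26) is immediate. Otherwise $\lambda\sim z_*:=(g_*+1/g_*)\sigma\sqrt n$. Let $R=(z_*-W_2)^{-1}$. Each of the following replacements changes the vector by $o(1)$ in Euclidean norm.

1. Replace $y_2$ by $\sqrt\omega\,G(z_*)\xi$, using (11), (23) and (25).
2. Replace $G(z_*)$ by $R$. Their difference has rank one and norm $O(n^{-1/2})$, and is independent of $\xi$.
3. Replace $\xi$ by a vector $\xi'$ of independent $N(0,s)$ variables, independent of $W_2$. Since $n_1\to\infty$, the central limit theorem with convergence of second moments provides a coupling with $\|\xi-\xi'\|=o(\sqrt n)$.

Given $W_2$, the vector $\sqrt{n\omega}\,R\xi'$ is Gaussian, with a covariance matrix of bounded norm. Its variances are $n\omega s(R^2)_{jj}$. By convergence of the coordinate spectral measures, all but $o(n)$ of them are $\omega rg_*^2/(1-g_*^2)+o(1)=1-\omega+o(1)$. By the Gaussian Poincaré inequality, the empirical average of a Lipschitz function, or of the square, has conditional variance $O(1/n)$. This proves (26).

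## Appendix C: Proof of (27)

Fix $\epsilon>0$. On the event $\lambda\ge z_\epsilon$, the component of (20) along $e$ reads $(F(\lambda)-\Delta n_1)a=o(n_1)$.

- If $\Delta<0$, then (21) gives $F(\lambda)-\Delta n_1\ge(|\Delta|-o(1))n_1$.
- If $\Delta>0$ and $\theta\le2-r$, then $n_1=O(\sqrt n)$, and (18) gives $F(\lambda)-\Delta n_1\ge(\epsilon-o(1))\sigma\sqrt n$.

In both cases $a=o(1)$ on this event.

On the event $\lambda<z_\epsilon$, apply $G=G(z_\epsilon)$ to (13). Since $\lambda\ge\lambda_{\max}(M)-O(1)$, we have $\|G(\lambda-M)\|\le1+o(1)$. Also $\beta\|h\|=o(1)$. Hence $\|GXw\|\le1+o(1)$, and (16) and (18) imply
$$a^2\le\|w\|^2\le\frac{1-g(2+\epsilon)^2}{r\,g(2+\epsilon)^2}+o(1).$$
Letting $\epsilon\to0$ proves $a=o(1)$.

Now $\mu a^2\le o(\sqrt n)$, because either $\mu<0$ or $n_1=O(\sqrt n)$. Since $\|x-y\|=o(1)$, equation (10) gives $y^TWy\ge\lambda-o(\sqrt n)\ge\sigma\sqrt n$ w.h.p.

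Suppose $\|y\|_1\le c\sqrt n$. Let $y'$ retain the $\lfloor\delta n\rfloor$ entries of $y$ of largest modulus. The other entries have modulus at most $\|y\|_1/(\delta n)$, so $\|y-y'\|\le c/\sqrt\delta$. By (8),
$$y^TWy\le\big(\eta(\delta)+Cc/\sqrt\delta\big)\sqrt n .$$
Choosing first $\delta$ and then $c$ small gives a contradiction.

## Appendix D: Proof that K-means succeeds under (29)

In an optimal clustering each entry is at least as close to its own centroid as to the other. So one cluster $S$ consists of the $t$ largest entries, for some $t$. By (24) and the bound $\|y_2\|_\infty=o(n_1^{-1/2})$, either $S\subseteq V_1$ or $S\supseteq V_1$.

Fix $L$ large and $\delta$ small. By (26), the restriction of $y$ to any set of at most $\delta n$ nodes of $V_2$ has norm at most $\psi(\delta)+o(1)$, where $\psi(\delta)\to0$ as $\delta\to0$. There are four ranges of $t$.

- For $t\le Ln_1$, the entrywise bounds give $\Gamma(S)=\omega\min(t/n_1,\,n_1/t)+o(1)$.
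- For $Ln_1<t\le\delta n$, the Cauchy–Schwarz inequality gives $\Gamma(S)\le(L^{-1/2}+\psi(\delta))^2/(1-\delta)+o(1)$.
- For $t\ge(1-\delta)n$, we have $\Gamma(S)=\Gamma(S^c)\le\psi(\delta)^2/(1-\delta)+o(1)$.
- For $\delta n<t<(1-\delta)n$, write $t/n=1-\Phi(u)$. By (26),
$$\Gamma(S)=(1-\omega)\frac{\Phi'(u)^2}{\Phi(u)(1-\Phi(u))}+o(1)\le\frac2\pi(1-\omega)+o(1).$$

The last inequality follows by comparing the planar Gaussian measure of a square with that of its circumscribed disc. This gives $(2\Phi(u)-1)^2\le1-\exp(-u^2)$, that is, $4\Phi(u)(1-\Phi(u))\ge2\pi\Phi'(u)^2$.

Since $\Gamma(V_1)\to\omega$, condition (29) forces $t=(1+o(1))n_1$ at the optimum. The two centroids are then $(1+o(1))\sqrt{\omega/n_1}$ and $o(n_1^{-1/2})$. Their midpoint separates $V_1$ from $V_2$, so $S=V_1$.

## Appendix E: Proof of (33) and the Bounds on $\Lambda$

We use the superadditivity argument of Guerra and Toninelli [26] and the Lindeberg method as in [27].

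Let $\alpha$ be rational and $\alpha N$ an integer. Put $q=\mathbf 1_T-\alpha\mathbf 1$, and let $Z_N$ be the expected maximum of $\sqrt{2/N}\sum g_{ij}q_iq_j$ over $|T|=\alpha N$. This process has covariance $2(q^Tq')^2/N$.

Split $N=N_1+N_2$ with each $\alpha N_i$ an integer, and restrict to sets of density $\alpha$ in both parts. Then
$$\frac{(q^Tq')^2}{N}\le\frac{(q_{(1)}^Tq'_{(1)})^2}{N_1}+\frac{(q_{(2)}^Tq'_{(2)})^2}{N_2},$$
with equality when $q=q'$. Slepian's lemma gives $Z_N\ge Z_{N_1}+Z_{N_2}$. So $Z_N/N$ converges, to $U(\alpha)$.

Now take $N=n_2$ and replace the maximum of $q^TW_2q/(\sigma\sqrt N)$ by
$$b^{-1}\log\sum_T\exp\big(b\,q^TW_2q/(\sigma\sqrt N)\big),\qquad b>0 .$$
This costs at most $N/b$. Replacing one off-diagonal entry by a Gaussian of the same variance changes the expectation by $O(b^2N^{-3/2})$, by Taylor's formula. The diagonal contributes $O(\sqrt N)$. With $b=N^{1/6}$, the total error is $O(N^{5/6})$. The bounded differences inequality shows that the maximum fluctuates by $O(\sqrt N)$. This proves (33) at rational densities along multiples of the denominator.

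Deleting a bounded number of nodes changes the left side of (33) by $O(N)$. Changing $|T|$ by $j$ changes it by $O(\|W_2\|\sqrt{Nj})=O(N\sqrt j)$. The same bounds hold in the Gaussian model. So the normalized maxima are uniformly $1/2$-Hölder in the density. Hence the limit in (6) exists for every $\alpha$, $U$ is continuous with $U(0)=U(1)=0$, and (33) holds uniformly.

At $\alpha=1/2$ the problem is the Sherrington–Kirkpatrick model at zero magnetization. Its ground state energy per spin tends to the unconstrained value $\mathsf P_*\approx0.7632$ [20, Lemma 2.4]. Thus $U(1/2)=\mathsf P_*/2$.

Let $\mathrm{Ent}(\alpha)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)$. The union bound for Gaussian maxima gives $U(\alpha)\le2\alpha(1-\alpha)\sqrt{\mathrm{Ent}(\alpha)}$. Therefore
$$\frac{2\mathsf P_*}{3}\le\Lambda\le\max_\alpha\frac{2(1-\alpha)\sqrt{\mathrm{Ent}(\alpha)}}{2-\alpha}.$$
The two sides are approximately $0.509$ and $0.645$.

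## Appendix F: Proof of (34) and the Extension to Arbitrary Partitions

Let $v=\mathbf 1_S-\mathbf 1_{V_1}$, so that $\|v\|_1=\|v\|^2\le nD_S$ and
$$f(S)-f(V_1)=2v^TB\mathbf 1_{V_1}+v^TBv .$$
Let $x_0$ and $x_v$ be the representatives of $\mathbf 1_{V_1}$ and $v$. Then $x_v=v-t\mathbf 1$ with $|t|=O(\|v\|_1/n)$, so $\|x_v\|_1=O(nD_S)$. The vector $x_0$ is deterministic and has norm $O(\sqrt{n_1})$, so Hoeffding's inequality gives $\|Wx_0\|_\infty=O(\sqrt{n_1\log n})$.

Polarize (10), and use $|\mathbf 1^TWx_v|\le n\|x_v\|_1$ and $|\mathbf 1^TWx_0|=O(n\sqrt{n_1})$. Uniformly in $S$,
$$v^TB\mathbf 1_{V_1}=-\nu D_S+O\big(n\sqrt{n_1\log n}\big)D_S=-(1+o(1))\,\nu D_S,$$
because $n_1\ge cn^{3/4}$.

If $D_S<\delta$, then $v$ has at most $\delta n$ nonzero entries and $\|t\mathbf 1\|\le C\sqrt\delta\,\|v\|$. By (8) and (10),
$$v^TBv\le\nu D_S^2+\big(\eta(\delta)+C\sqrt\delta\big)n^{3/2}D_S .$$
Since $\nu\ge cn^{3/2}$, a small enough $\delta$ gives (34).

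Now consider a partition into any number of parts, whose modularity is proportional to the sum of $f$ over the parts. Assume $\nu\ge n^{3/2}$ and fix a corresponding $\delta\le1/4$ in (34). Write $u(S)=\alpha_1-\alpha_2$. By (10), every set satisfies
$$f(S)\le\nu\,u(S)^2+C\sqrt n\,|S| .$$
The positive values of $u$ over the parts sum to at most $1$, and so do the moduli of the negative values. Hence $\sum u^2\le\max u+\max(-u)$. Unless both maxima exceed $1-\delta$, the total is at most $\nu(2-\delta)+Cn^{3/2}$. This is less than $2f(V_1)$ once $\nu/n^{3/2}$ is large.

Otherwise there are parts $S,S'$ with $D_S<\delta$ and $D_{S'^c}<\delta$. Put $D=D_S+D_{S'^c}$. By (34), $f(S)+f(S')\le2f(V_1)-\nu D$. The values of $\alpha_1+\alpha_2$ over the remaining parts sum to at most $D$. Each such part has $|u|<\delta$, so it contributes at most $(\nu\delta+Cn^{3/2})(\alpha_1+\alpha_2)$. For large $\nu/n^{3/2}$ the total is therefore at most $2f(V_1)-\nu D/2$, and $\{V_1,V_2\}$ is the unique maximizer.
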